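# Sharp Bounds on the Bayes Error Given Moments for Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many classes are guaranteed to be distinguishable when only their moments are known. For $G$ classes with a common covariance and means at Mahalanobis distance at least $\Delta$, the worst-case Bayes error from $N$ observations jumps from 0 to 1 at $\log G\sim N\kappa(\Delta)$, for an explicit function $\kappa$. This is more than twice the rate guaranteed by the union bound over optimal two-class tests. We also find the exact rates for unequal covariances and for higher moments. For a single observation we find the worst-case error itself.

## I. Introduction

Linear and quadratic discriminant analysis describe each class by a mean and a covariance, and complete the description with a Gaussian model. Frigyik and Gupta [1] asked how large the Bayes error can be if the moments are right and the model is wrong. Given two moments, they obtained a lower bound in one dimension and an upper bound for two classes. We take up their question for many classes in any dimension: "If the moments separate every pair of classes, how many classes can be told apart?"

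We give matching lower and upper bounds. Suppose that $G$ classes have a common covariance, that their means are at Mahalanobis distance at least $\Delta$, and that the classifier sees $N\ge1$ independent observations from one class. Put

$$
\kappa(\Delta)=\rho\log\frac{1+\rho}{1-\rho},\qquad \rho=\frac{\Delta}{\sqrt{\Delta^2+8}}. \tag{I.1}
$$

Our main result, Theorem V.2, is that the worst-case Bayes error tends to 0 if $\log G\le(1-\eta)N\kappa(\Delta)$, and to 1 if $\log G\ge(1+\eta)N\kappa(\Delta)$, for any fixed $\eta>0$. The only requirement is that $N\kappa(\Delta)\to\infty$. Thus $\kappa$ is a capacity in Shannon's sense. It is attained by a polynomial-time classifier that knows only the moments.

Theorem V.1 gives the capacity when the covariances differ between classes, and when any $n\ge4$ moments are given. For a single observation, Theorem IV.1 gives the worst-case Bayes error exactly for unequal covariances, and up to $o(1)$ for a common covariance.

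These results quantify the robustness of the Gaussian assumption. For weakly separated classes with a common covariance, the worst case attains the full Gaussian rate to first order. With unequal covariances it attains about 89.6% of that rate. For well separated classes, the Gaussian rate grows like $\Delta^2$ and the guaranteed rate only like $\log\Delta^2$.

Much is known about two classes. Error bounds from two moments appear in [2]–[4]. Following Catoni [5], van Parys and Zwart [6] found that the optimal two-class error exponent is $\frac12\log(1+\Delta^2/4)$. The standard route to many classes is a union bound over two-class tests [7]–[9]. It guarantees the rate $\frac12\log(1+\Delta^2/4)$, which is the best earlier guarantee we know of, and is less than half of $\kappa(\Delta)$ for every $\Delta$. Magesh et al. [10] study a fixed number of moment-constrained hypotheses. Li et al. [11] bound the rate at which the number of nonparametric hypotheses may grow, and Abramovich and Pensky [12] treat many Gaussian classes. Aden-Ali et al. [13] find a related non-Gaussian regime in mean estimation. None of these determines a capacity given moments. Two of our ingredients come from earlier work: the bound of Pinelis [14] on the Bayes error in terms of pairwise overlaps, and the method of Nishiyama and Sason [15] for minimizing relative entropy given two moments on the line.

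Section II fixes notation, and Section III constructs the least favorable distributions. Sections IV and V prove the matching upper bounds. Section VI compares the results with the Gaussian case, and Section VII lists open questions. A geometric lemma is proved in the appendix.

## II. Bayes Error and Separation

There are $G\ge2$ equally likely classes, with densities $p(x|i)$ with respect to some common measure on $\mathbb R^d$. The Bayes error from $N$ independent observations is

$$
\mathbb E[P_e]=1-\frac1G\int\max_i\prod_{t=1}^N p(x_t|i).
$$

Means and covariances $(\mu_i,\Sigma_i)$ are *$\Delta$-separated* if for all $i\ne j$ there is a vector $u$ with

$$
u^T(\mu_i-\mu_j)=\Delta,\qquad u^T(\Sigma_i+\Sigma_j)u\le2. \tag{II.1}
$$

This says that the Mahalanobis distance for the pooled covariance $(\Sigma_i+\Sigma_j)/2$ is at least $\Delta$. We study three suprema of $\mathbb E[P_e]$, each taken over all dimensions $d$.

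- $W_{\rm cov}(G,N,\Delta)$ is taken over all distributions with $\Delta$-separated moments.
- $W_{\rm com}(G,N,\Delta)$ also requires a common nonsingular covariance. After a linear change of variables, this covariance is $I$.
- $W_n(G,N,\beta)$ is taken over all distributions whose moments up to order $n$ force every pair of classes to have one-observation Bayes error at most $\beta/2$.

It makes no difference whether the common covariance is given exactly or as an upper bound. A missing covariance $D\succeq0$ can be supplied by adding $\mathcal N(0,D/\epsilon)$ noise with probability $\epsilon$, which changes the Bayes error by at most $N\epsilon$. When the covariance is $I$, Chebyshev's inequality gives

$$
P_i\big(|X-\mu_j|\le|X-\mu_i|\big)\le 4/|\mu_i-\mu_j|^2. \tag{II.2}
$$

For $m=1,2$, consider the loss $\ell_m(h)=(2-2h)^m$ on $[0,1]$, and for $x,y\ge0$ let

$$
k_m(x,y)=\min_{0\le h\le1}\frac{x\,\ell_m(h)+y\,\ell_m(1-h)}2 . \tag{II.3}
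$$

Then $k_1(x,y)=\min(x,y)$ and $k_2(x,y)=2xy/(x+y)\ge k_1(x,y)$. Sets of distributions $\mathcal P_1,\dots,\mathcal P_G$ are *$(m,\beta)$-separated* if there are rules $h_{ij}=1-h_{ji}:\mathbb R^d\to[0,1]$ such that, for all $i\neq j$,

$$
c_{ij}+c_{ji}\le2\beta,\qquad\text{where } c_{ij}=\sup_{P\in\mathcal P_i}\mathbb E_P\,\ell_m(h_{ij}(X)).
$$

Single distributions with pairwise Bayes errors at most $\beta/2$ are $(1,\beta)$-separated by their Bayes rules. The next lemma is a form of Devijver's bound [2].

**Lemma II.1.** *The sets of distributions with given $\Delta$-separated moments are $(2,\beta_\Delta)$-separated, where $\beta_\Delta=1/(1+\Delta^2/4)$.*

*Proof.* Take $u$ from (II.1), and put $y=u^T(x-(\mu_i+\mu_j)/2)$ and $c=\beta_\Delta\Delta/2$. Let $h_{ij}$ be $(1+cy)/2$ clipped to $[0,1]$. Clipping does not increase either loss, so $(c_{ij}+c_{ji})/2\le(1-c\Delta/2)^2+c^2=\beta_\Delta$. ∎

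With $L'$ denoting an independent copy of the random variable $L$, define

$$
C_m(\beta)=\inf\big\{\mathbb E[L\log L]:\ L\ge0,\ \mathbb EL=1,\ \mathbb E\,k_m(L,L')\le\beta\big\}. \tag{II.4}
$$

**Lemma II.2.** *Each $C_m$ is finite, convex and nonincreasing on $(0,\infty)$. For $0<\beta<1$,*

$$
0<C_1(\beta)=\max_{t>0}\Big[\log\frac{t}{1-e^{-t}}-\frac{t\beta}2\Big]\le C_2(\beta)\le\log\frac1\beta .
$$

*The infimum defining $C_1(\beta)$ is attained by a variable without atoms.*

*Proof.* We have

$$
\mathbb E\,k_1(L,L')=\int_0^\infty P(L>s)^2ds,\qquad \mathbb E\,k_2(L,L')=2\int_0^\infty\big(\mathbb E[Le^{-sL}]\big)^2ds .
$$

Both are convex in the law of $L$, and the objective is linear in that law. So $C_m$ is convex. The variable equal to $1/\beta$ with probability $\beta$, and to 0 otherwise, gives $C_m(\beta)\le\log(1/\beta)$. The inequality $C_1\le C_2$ follows from $k_1\le k_2$.

Write $L$ as a nonincreasing function of a uniform variable $U$ on $[0,1]$. Then $\mathbb E\,k_1(L,L')=2\mathbb E[UL]$. Gibbs' inequality gives

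$$
\mathbb E[L\log L]\ge-t\,\mathbb E[UL]-\log\mathbb E\,e^{-tU},
$$

with equality for $L=te^{-tU}/(1-e^{-t})$. For some $t>0$ this nonconstant variable has $\mathbb E[UL]=\beta/2$, which proves the remaining claims. ∎

Finally, let $\psi$ be the function on $[0,\infty)$ that equals $j/(j+1)$ at each integer $j$ and is linear between integers. It is increasing and concave.

## III. Lower Bounds for Worst-Case Bayes Error

The lower bound in [1] makes all classes share one atom. We instead let many different subsets of the classes share atoms, and spread the resulting variance over many directions.

**Lemma III.1.** *We have $W_{\rm cov}(G,1,\Delta)\ge\psi((G-1)\beta_\Delta)$. If $p\in(0,1)$ solves $2(1-p)^2/p=\Delta^2$, then $W_{\rm com}(G,1,\Delta)\ge\psi((G-1)p)$.*

*Proof.* Fix $p\in(0,1)$ and put $\tau=(G-1)p$. Let $J$ take values in $\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ with mean $\tau$. Under class $i$, let $S$ consist of $i$ and $J$ other classes chosen uniformly, and let $X=\mathbf 1_S/\sqrt p\in\mathbb R^G$. The posterior is uniform on $S$, so the Bayes error is $\mathbb E[J/(J+1)]=\psi(\tau)$.

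Under classes $i$ and $j$, the difference of coordinates $X_i-X_j$ has means $\pm(1-p)/\sqrt p$ and variance $1-p$. The squared separation is therefore at least $4(1-p)/p$. Taking $p=\beta_\Delta$ proves the first claim.

Under class $i$, the coordinate $X_i$ is constant and the others are exchangeable. Their covariance has eigenvalue $\operatorname{Var}(J)/\tau\le1$ on the constant vector. On its orthogonal complement the eigenvalue is $\frac12\mathbb E(X_j-X_l)^2\le1$. So all covariances are at most $I$. Also $|\mu_i-\mu_j|^2=2(1-p)^2/p$, which proves the second claim. ∎

For many observations we use independent coordinates and the usual strong converse argument of channel coding [16].

**Theorem III.1.** *Let $\eta>0$.*

*(a) If $\log G\ge(1+\eta)N\kappa$, where $\kappa=\kappa(\Delta)$, then*

$$
W_{\rm com}(G,N,\Delta)\ge1-\frac8{\eta^2N\kappa}-e^{-\eta N\kappa/2}.
$$

*(b) For fixed $\Delta$, if $N\to\infty$ and $\log G\ge(1+\eta)NC_2(\beta_\Delta)$, then $W_{\rm cov}(G,N,\Delta)\to1$.*

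*(c) For fixed $\beta\in(0,1)$ and $n\ge4$, if $N\to\infty$ and $\log G\ge(1+\eta)NC_1(\beta)$, then $W_n(G,N,\beta)\to1$.*

*Proof.* Let $L\ge0$ have mean 1. Let $Q$ be the law of $G$ independent copies $(L_1,\dots,L_G)$, and give class $i$ the density $L_i$ with respect to $Q$. Write $L^*$ for a variable with the law of $L_i$ under class $i$, so that $\mathbb E\log L^*=\mathbb E[L\log L]$. The observation $X$ will be a function of $(L_1,\dots,L_G)$.

Split the decision region of each class according to whether its likelihood exceeds $e^v$. The regions are disjoint, so for every $v$,

$$
1-\mathbb E[P_e]\le P\Big(\sum_{t=1}^N\log L_t^*>v\Big)+\frac{e^v}G, \tag{III.1}
$$

where the $L^*_t$ are independent copies of $L^*$.

(a) Put $b=\log\frac{1+\rho}{1-\rho}$, and let $L=e^{\pm b}$ with probabilities $(1\mp\rho)/2$. Let $X_j=\operatorname{sign}(\log L_j)/\sqrt{1-\rho^2}$. Every class has covariance $I$, and the means are at distance $\sqrt8\rho/\sqrt{1-\rho^2}=\Delta$. The variable $\log L^*$ has mean $\rho b=\kappa$. Its variance is $(1-\rho^2)b^2\le2\kappa$, because $b\le2\rho/(1-\rho^2)$. Apply Chebyshev's inequality in (III.1) with $v=(1+\eta/2)N\kappa$.

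(b) Choose $L$ with $\beta'=\mathbb E\,k_2(L,L')\le\beta_\Delta$ and $\mathbb E[L\log L]<(1+\eta/2)C_2(\beta_\Delta)$. Let $X$ have the coordinates $X_{ij}=(L_i-L_j)/(L_i+L_j)$ for $i<j$, with $0/0=0$. By symmetry,

$$
\mathbb E_iX_{ij}=\mathbb E_iX_{ij}^2=\tfrac12\,\mathbb E\frac{(L-L')^2}{L+L'}=1-\beta'.
$$

Under class $j$ the mean changes sign. So the squared separation is at least $4(1-\beta')/\beta'\ge\Delta^2$. Apply the law of large numbers in (III.1) with $v=(1+\eta/2)NC_2(\beta_\Delta)$.

(c) Take the optimal $L$ of Lemma II.2, and let $X_{ij}=\mathbf 1\{L_i>L_j\}$ for $i<j$. As a test between classes $i$ and $j$, this coordinate has error $\beta/2$. The same holds for all distributions with the same first four moments, since $\mathbb E[X_{ij}^2(1-X_{ij})^2]=0$ forces $X_{ij}\in\{0,1\}$. Conclude as in (b). ∎

## IV. Upper Bounds for One Observation

From now on $a=\Delta/\sqrt2$. If the means are $a$ times the coordinate vectors, then coordinate $j$ equals $a$ at $\mu_j$ and vanishes at the other means. The following lemma, proved in the appendix, says that every bounded separated configuration has approximate coordinates of this kind.

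**Lemma IV.1.** *For $r>0$ and $\gamma\in(0,1)$ there is a number $B(r,\gamma)$ with the following property. Let finitely many points $\mu_j\in\mathbb R^d$ have pairwise distances in $[\sqrt2a,ra]$, let $\pi$ be a probability vector, and put $\bar\mu=\sum_j\pi_j\mu_j$. Then there are a set $\mathcal E$ of at most $B(r,\gamma)$ indices and affine functions $z_j$, $j\notin\mathcal E$, such that*

$$
|\nabla z_j|\le1,\qquad z_j(\mu_j)=(1-\gamma)a,\qquad \sum_{j\notin\mathcal E}\pi_jz_j(x)^2\le\gamma^2|x-\bar\mu|^2\quad\text{for all }x.
$$

The bound $B(r,\gamma)$ depends on neither the dimension nor the number of points.

**Theorem IV.1.** *(a) For all $G$ and $\Delta$,*

$$
W_{\rm cov}(G,1,\Delta)=\psi\Big(\frac{4(G-1)}{4+\Delta^2}\Big).
$$

*(b) As $G\to\infty$, uniformly in $\Delta$,*

$$
W_{\rm com}(G,1,\Delta)=\psi\Big(\frac{2G}{\Delta^2}\Big)+o(1).
$$

*Proof.* (a) We rederive the bound of [14]. Let $\nu(x,s)$ be the number of classes with $p(x|i)>s$. Then $\nu/G$ is a probability density on pairs $(x,s)$ with $s>0$. Under this density, the variable $J=\nu-1$ satisfies

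$$
\mathbb E[P_e]=\mathbb E\,\psi(J),\qquad \mathbb EJ=\frac1G\sum_{i\ne j}\int\min\big(p(x|i),p(x|j)\big).
$$

Each integral is at most $\beta_\Delta$, by $k_1\le k_2$, (II.3) and Lemma II.1. Jensen's inequality and Lemma III.1 finish the proof.

(b) Passing to subsequences, assume $G/a^2=2G/\Delta^2\to\tau\in[0,\infty]$. In Lemma III.1 we then have $(G-1)p\to\tau$. This gives the lower bound and settles the case $\tau=\infty$. So assume $\tau<\infty$, and hence $a\to\infty$.

Fix $r,\eta>0$ and $\xi\in(0,1/3)$. Choose $\gamma\le\xi$ with $(5r\gamma/\xi)^2\le\eta$. Call two classes *near* if their means are within $ra$. Call a class *heavy* if at least $\eta G$ classes are near it.

A maximal set of heavy means with pairwise distances above $2ra$ has at most $1/\eta$ members. So the heavy classes split into at most $1/\eta$ clusters of diameter at most $4ra$. Apply Lemma IV.1 to each cluster with uniform weights. Call a class *regular* if it receives a function $z_j$. Call a near pair $\{i,j\}$ *screened* if both classes are regular, $z_j(\mu_i)\le\xi a$, and $z_i(\mu_j)\le\xi a$.

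If $i$ is near a member of a cluster, then $\mu_i$ is within $5ra$ of the mean of that cluster. By Lemma IV.1 and Markov's inequality, at most a fraction $\eta$ of that cluster has $z_j(\mu_i)>\xi a$. We count the ordered near pairs that are not screened. At most $2\eta G^2$ contain a class that is not heavy, at most $2GB(4r,\gamma)/\eta$ contain a heavy class that is not regular, and at most $2\eta G^2$ violate one of the two inequalities. The total is at most $5\eta G^2$ for large $G$.

Given $X$, declare $j$ a *candidate* if both of the following hold:

1. $X$ is strictly closer to $\mu_j$ than to $\mu_l$, for every $l\ne j$ such that $\{j,l\}$ is not screened.
2. If $j$ is regular, then $z_j(X)\ge(1-2\xi)a$.

Output a uniformly chosen candidate, or any class if there is none.

By (II.2), the true class violates condition 1 with average probability at most $(G/a^2)(4/r^2+10\eta)$. It violates condition 2 with probability at most $1/(\xi a)^2$. If the true class $i$ is a candidate, then every other candidate $j$ forms a screened pair with $i$ and has $z_j(X)\ge(1-2\xi)a$. By Chebyshev's inequality, the number $J$ of classes with these two properties has mean at most $G/((1-3\xi)a)^2$. The uniform choice errs with probability at most $\psi(J)$. Therefore

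$$
\limsup W_{\rm com}\le\tau\Big(\frac4{r^2}+10\eta\Big)+\psi\Big(\frac{\tau}{(1-3\xi)^2}\Big).
$$

Let $r\to\infty$ and $\eta,\xi\to0$. ∎

For $G=2$, part (a) gives $2/(4+\Delta^2)$, which is the lower bound of [1] for equal variances.

## V. Upper Bounds for Many Observations

Our classifiers keep a weight for each class and update the weights multiplicatively [17]. As in feedback coding [18], we track the drift of the logarithm of the true class's weight. The difficulty is to obtain the optimal drift for every class without knowing the distributions. We allow a few classes to be exempt at each step, and put those on a list.

An *$(R,M,B)$-update* for sets $\mathcal P_1,\dots,\mathcal P_G$ assigns measurably, to each probability vector $\pi$, a set $\mathcal E$ of at most $B$ classes and functions $f_i$, $i\notin\mathcal E$, such that

$$
\sum_{i\notin\mathcal E}\pi_if_i(x)\le1,\qquad|\log f_i(x)|\le M,\qquad \mathbb E_P\log f_i(X)\ge R
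$$

for all $x$, all $i\notin\mathcal E$, and all $P\in\mathcal P_i$.

**Lemma V.1.** *Given an $(R,M,B)$-update and $N$ observations with $NR>\log G$, one can form a list of at most $BN$ classes that misses the true class with probability at most*

$$
\exp\Big(-\frac{(NR-\log G)^2}{2NM^2}\Big).
$$

*Proof.* Start with uniform weights. At step $t$, add the current set $\mathcal E$ to the list and set its weights to zero. Multiply each other weight by $f_j(X_t)$ and renormalize, stopping if no weight remains. Renormalizing can only increase the weights.

Let $i$ be the true class. Put $D_t=\log f_i(X_t)$ until $i$ is listed, and $D_t=R$ from then on. Given the past, $D_t$ has mean at least $R$ and lies in an interval of length $2M$. If $i$ is never listed, then $\sum_tD_t\le\log G$, because its weight never exceeds 1. The Hoeffding–Azuma inequality gives the bound. ∎

**Lemma V.2.** *Suppose the classes are $(m,\beta)$-separated with $\beta<1$. Given a list of $H$ classes containing the true one, $N$ fresh observations identify it with error at most $He^{-N(1-\beta)^2/8}$.*

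*Proof.* The statistic $\ell_m(h_{ij}(X))$ lies in $[0,4]$ and has mean at most $c_{ij}$ under class $i$. Since $\ell_m(h)+\ell_m(1-h)\ge2$, its mean under class $j$ is at least $2-c_{ji}\ge c_{ij}+2(1-\beta)$. For each listed pair $i<j$, compare its sample mean with $c_{ij}+1-\beta$, and output the class that wins all its comparisons. Apply Hoeffding's inequality and a union bound. ∎

We first construct an update from two-class rules alone.

**Theorem V.1.** *Let the classes be $(m,\beta)$-separated with $0<\beta<1$, and let $-\lambda$ be a subgradient of $C_m$ at $\beta$. Suppose that $N=N_1+N_2$ and*

$$
v=N_1C_m(\beta)-\lambda e^{4\lambda}-\log G>0.
$$

*Then there is a classifier, depending only on the $h_{ij}$ and $c_{ij}$, whose error under every class and every feasible distribution is at most*

$$
\exp\Big(-\frac{v^2}{128\lambda^2N_1}\Big)+N_1^2\,e^{-N_2(1-\beta)^2/8}. \tag{V.1}
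$$

*Consequently, as $N\to\infty$ with $N^{-1}\log G\to R$:*

- *$W_{\rm cov}(G,N,\Delta)$ tends to 0 if $R<C_2(\beta_\Delta)$ and to 1 if $R>C_2(\beta_\Delta)$;*
- *for $n\ge4$, $W_n(G,N,\beta)$ tends to 0 if $R<C_1(\beta)$ and to 1 if $R>C_1(\beta)$.*

*Proof.* We have $\lambda>0$, because $C_m(\beta)>0=C_m(1)$. Put $h_{ii}=1/2$, $A_{ii}=0$, and $A_{ij}=(c_{ij}-c_{ji})/2$. The matrix $A$ is antisymmetric, $|A_{ij}|\le2$, and $c_{ij}\le\beta+A_{ij}$ for $i\ne j$.

A two-class rule may favor one of its classes, and we first compensate for this. Given $\pi$, Brouwer's theorem gives a probability vector $w$ with

$$
w_i=\pi_i\,e^{\lambda(Aw)_i}/Z,\qquad Z=\sum_j\pi_je^{\lambda(Aw)_j}.
$$

This is a logit equilibrium [19] of the game $A$. Two solutions satisfy $\sum_i(w_i-w_i')\log(w_i/w_i')=\lambda(w-w')^TA(w-w')=0$, so $w$ is unique and hence continuous in $\pi$. Moreover,

$$
0\le\sum_iw_i\log\frac{w_i}{\pi_i}=\lambda w^TAw-\log Z=-\log Z. \tag{V.2}
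$$

Now define

$$
s_i(x)=\sum_jw_j\ell_m(h_{ij}(x)),\qquad Y(x)=\sum_iw_ie^{-\lambda s_i(x)},\qquad f_i(x)=\frac{e^{\lambda(Aw)_i}}{Z}\cdot\frac{e^{-\lambda s_i(x)}}{Y(x)}.
$$

Then $\sum_i\pi_if_i=1$ and $|\log f_i|\le8\lambda$.

Fix $x$, and let $L$ take the value $L_i=e^{-\lambda s_i(x)}/Y(x)$ with probability $w_i$. Then $\mathbb EL=1$. Symmetrizing and using (II.3),

$$
\sum_iw_iL_is_i=\sum_{i,j}w_iw_j\frac{L_i\ell_m(h_{ij})+L_j\ell_m(1-h_{ij})}2\ge\mathbb E\,k_m(L,L')=:\beta'.
$$

By (II.4) and the subgradient inequality,

$$
-\log Y(x)=\mathbb E[L\log L]+\lambda\sum_iw_iL_is_i\ge C_m(\beta')+\lambda\beta'\ge C_m(\beta)+\lambda\beta. \tag{V.3}
$$

For $P\in\mathcal P_i$ we have $\mathbb E_Ps_i\le\beta+(Aw)_i+w_i$, where the last term comes from $\ell_m(h_{ii})=1$. Together with (V.2) and (V.3), this gives

$$
\mathbb E_P\log f_i\ge C_m(\beta)-\lambda w_i\ge C_m(\beta)-\lambda e^{4\lambda}\pi_i .
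$$

Taking $\mathcal E=\{i:\pi_i>1/N_1\}$ therefore yields a $(C_m(\beta)-\lambda e^{4\lambda}/N_1,\ 8\lambda,\ N_1)$-update. Lemmas V.1 and V.2 give (V.1).

For the limits, take $N_2=\lceil\sqrt N\rceil$. Use Lemma II.1 for $W_{\rm cov}$, and the pairwise Bayes rules for $W_n$. The converses are Theorem III.1(b) and (c). ∎

A common covariance permits a higher rate, which we obtain from the coordinates of Lemma IV.1.

**Lemma V.3.** *Fix $\Delta,r,\xi>0$. There are $M$ and $B$, depending only on these numbers, such that classes with covariance $I$ and with means at pairwise distances in $[\Delta,ra]$ admit a $(\kappa(\Delta)-\xi,M,B)$-update.*

*Proof.* We first construct two quadratics by dualizing the argument of [15]. For $t\in[0,1]$, put $v_t=1+t(1-t)a^2$ and $g_t(z)=a(z-ta)/v_t$. Define

$$
q_-(z)=\int_0^1(1-t)\big(2g_t-tg_t^2\big)dt,\qquad q_+(z)=1+\int_0^1(1-t)\big(2g_t+(1-t)g_t^2\big)dt.
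$$

Then $q_-$ is a strictly concave quadratic and $q_+$ is a convex quadratic. For $y>0$, Taylor's formula and completion of the square give

$$
\begin{aligned}
y\log y-y+1&=\int_0^1\frac{(1-t)(y-1)^2}{ty+1-t}\,dt\\
&\ge\int_0^1(1-t)\big[2(y-1)g_t-(ty+1-t)g_t^2\big]dt=yq_--q_++1 .
\end{aligned}
$$

Taking $y=e^{q_-(z)}$ shows that

$$
e^{q_-(z)}\le q_+(z)\quad\text{for all }z. \tag{V.4}
$$

Let $\bar q_\pm=q_\pm+q_\pm''/2$. If a random variable $\zeta$ has mean $s$ and variance at most 1, then $\mathbb Eq_-(\zeta)\ge\bar q_-(s)$ and $\mathbb Eq_+(\zeta)\le\bar q_+(s)$, with equality when the variance is 1. For unit-variance variables $\zeta_1,\zeta_0$ with means $a,0$,

$$
\mathbb Eg_t(\zeta_1)-\mathbb Eg_t(\zeta_0)=t\,\mathbb Eg_t(\zeta_1)^2+(1-t)\,\mathbb Eg_t(\zeta_0)^2=a^2/v_t .
$$

Using $v_t=v_{1-t}$, $\rho^2=a^2/(4+a^2)$, and the substitution $u=2t-1$, we obtain

$$
\bar q_-(a)-\bar q_+(0)+1=\int_0^1\frac{(1-t)a^2}{v_t}\,dt=\int_{-1}^1\frac{\rho^2\,du}{1-\rho^2u^2}=\kappa(\Delta). \tag{V.5}
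$$

Given $\pi$, take $\mathcal E$ and $z_j$ from Lemma IV.1 with a small $\gamma$. Put

$$
\varphi(z)=\max\big(e^{q_-(z)},\gamma\big),\qquad Y(x)=\gamma+\sum_{j\notin\mathcal E}\pi_j\varphi(z_j(x)),\qquad f_j(x)=\frac{\varphi(z_j(x))}{Y(x)}.
$$

Then $\sum_{j\notin\mathcal E}\pi_jf_j\le1$, and $|\log f_j|$ is bounded in terms of $a$ and $\gamma$.

Under a class $i\notin\mathcal E$, each $z_j(X)$ has variance at most 1. Its mean $s_j=z_j(\mu_i)$ satisfies $\sum_{j\notin\mathcal E}\pi_js_j^2\le(\gamma ra)^2$. The function $\bar q_+$ is a quadratic with $\bar q_+(0)>0$. So (V.4) and the Cauchy–Schwarz inequality give

$$
\mathbb E_iY\le2\gamma+\sum_{j\notin\mathcal E}\pi_j\bar q_+(s_j)\le\bar q_+(0)+O(\gamma),
$$

with a constant that depends only on $a$ and $r$. By $\log Y\le Y-1$ and (V.5),

$$
\mathbb E_i\log f_i\ge\bar q_-((1-\gamma)a)-\bar q_+(0)+1-O(\gamma)=\kappa(\Delta)-O(\gamma).
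$$

Choose $\gamma$ small enough. ∎

For large $\Delta$, ranking the means by their distance from the observation is enough. This gives a bound that also applies to small $N$.

**Lemma V.4.** *Let $0<\alpha<1$, $D=\Delta^2/4$, and $\theta=2D^{-\alpha}/(1-\alpha)$. If $\theta\le1$, then*

$$
W_{\rm com}(G,N,\Delta)\le2\sqrt{\max(G\theta^N,\theta)}.
$$

*Proof.* Start with uniform weights $\pi$. For each of the first $N-1$ observations, order the classes by increasing distance from the observation, breaking ties by index. Let $u_j$ be the total weight of $j$ and the classes before it. Multiply $\pi_j$ by $(1-\alpha)u_j^{-\alpha}$ and renormalize. Before renormalization the total weight is at most $\int_0^1(1-\alpha)u^{-\alpha}du=1$.

For the true class $i$, (II.2) shows that $u_i$ has conditional mean at most $\pi_i+1/D$. Let $V_t$ be the expectation of $1/\pi_i$ after $t$ steps. Jensen's inequality and the subadditivity of $u^\alpha$ give

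$$
V_{t+1}\le\frac{V_t^{1-\alpha}+D^{-\alpha}V_t}{1-\alpha}\le\theta\max(V_t,D).
$$

By induction, $V_{N-1}\le V:=\max(G\theta^{N-1},\theta D)$.

Put $H=\sqrt{VD}$. Use the last observation to choose the nearest mean among the classes with weight at least $1/H$. There are at most $H$ such classes. By Markov's inequality and (II.2), the error is at most $V/H+H/D=2\sqrt{V/D}$. Finally, $1/D\le\theta$. ∎

**Theorem V.2.** *Fix $\eta\in(0,1)$. Along any sequence of triples $(G,N,\Delta)$ with $N\kappa(\Delta)\to\infty$,*

$$
W_{\rm com}(G,N,\Delta)\to
\begin{cases}
0&\text{if }\log G\le(1-\eta)N\kappa(\Delta),\\
1&\text{if }\log G\ge(1+\eta)N\kappa(\Delta).
\end{cases}
$$

*In the first case, a classifier that knows only the moments has error tending to 0, uniformly over the classes and the feasible distributions.*

*Proof.* The second case is Theorem III.1(a). For the first case, begin with fixed $\Delta$, so that $N\to\infty$. Choose $\xi\in(0,1/2)$ with $(1-2\xi)(\kappa-\xi)>(1-\eta)\kappa$, and then $r$ with $\xi\log(ra/4)>\kappa$. Put $N_0=\lfloor\xi N\rfloor$, and classify in three stages.

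1. For each pair of means more than $ra$ apart, let each of the first $N_0$ observations vote for the nearer one. Keep the classes that win a strict majority in all their contests. By (II.2), the true class is lost with probability at most $G\,2^{N_0}(4/(ra)^2)^{N_0/2}=G(4/(ra))^{N_0}$, which tends to 0. The surviving means have diameter at most $ra$.
2. Apply Lemmas V.3 and V.1 to the survivors and the next $N-2N_0$ observations. This gives a list of at most $BN$ classes, which contains the true class with probability tending to 1.
3. Apply Lemmas II.1 and V.2 to the last $N_0$ observations. The error is at most $BNe^{-N_0(1-\beta_\Delta)^2/8}$, which tends to 0.

If $\Delta$ varies, pass to a subsequence on which it converges in $[0,\infty]$. If the limit is positive and finite, apply the fixed case to a slightly smaller separation, using the continuity of $\kappa$.

If $\Delta\to0$, then $\kappa(\Delta)\sim\Delta^2/4$. Fix $\Delta_1$ with $4\kappa(\Delta_1)/\Delta_1^2>1-\eta/2$. Sum the observations in blocks of $b=\lceil\Delta_1^2/\Delta^2\rceil$ and divide each sum by $\sqrt b$. This gives $N'=\lfloor N/b\rfloor\sim N\Delta^2/\Delta_1^2$ observations with covariance $I$ and separation at least $\Delta_1$. Eventually $N'\kappa(\Delta_1)\ge(1-\eta/2)N\kappa(\Delta)$, so the fixed case applies.

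If $\Delta\to\infty$, then $\kappa(\Delta)\sim\log\Delta^2$. Take $\alpha=1-\eta/2$ in Lemma V.4. Then $\log(1/\theta)\sim\alpha\kappa(\Delta)$, so both $\theta$ and $G\theta^N$ tend to 0. ∎

These classifiers use distance comparisons, sorting, explicit weight updates, and at most one eigendecomposition per observation. Their cost is polynomial in $G$, $d$ and $N$.

## VI. Comparison to Gaussian Classes

The means in Theorem III.1(a) form a regular simplex. For Gaussian classes with the same moments, the classical analysis of orthogonal signals [16] puts the threshold at $\log G\sim N\Delta^2/4$. By (V.5),

$$
\kappa(\Delta)=\frac{\Delta^2}4\int_0^1\frac{dt}{1+t(1-t)\Delta^2/2}.
$$

Replacing $t(1-t)$ by the larger quantity $\min(t,1-t)$ turns the right side into $\log(1+\Delta^2/4)$. With Lemma II.2, this gives

$$
C_2(\beta_\Delta)\le\log\Big(1+\frac{\Delta^2}4\Big)<\kappa(\Delta)<\frac{\Delta^2}4\qquad\text{for all }\Delta>0 .
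$$

So unequal covariances strictly reduce the capacity, and $\kappa$ always exceeds twice the two-class exponent. The table gives the rates in nats per observation.

| $\Delta$ | Gaussian, $\Delta^2/4$ | Worst case, $\kappa(\Delta)$ | Union bound, $\frac12\log(1+\Delta^2/4)$ |
|---|---|---|---|
| 0.5 | 0.0625 | 0.0612 | 0.0303 |
| 1 | 0.250 | 0.231 | 0.112 |
| 2 | 1.000 | 0.760 | 0.347 |
| 4 | 4.000 | 1.872 | 0.805 |
| 8 | 16.000 | 3.324 | 1.417 |

As $\Delta\to0$, the ratio of $\kappa(\Delta)$ to the Gaussian rate tends to 1. With unequal covariances a loss remains in this limit.

**Corollary VI.1.** *We have*

$$
\lim_{\Delta\to0}\frac{C_2(\beta_\Delta)}{\Delta^2/4}=c_0:=\inf_{x>0,\ x\neq1}\frac{(1+x)(x\log x-x+1)}{(1-x)^2}\approx0.896 .
$$

*Proof.* The representation in Lemma II.2 shows that $k_2$ is a positive semidefinite kernel. Hence $\mathbb E\,k_2(L,L')\ge2\,\mathbb E\,k_2(L,1)-1$. If $\mathbb EL=1$, it follows that

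$$
1-\mathbb E\,k_2(L,L')\le\mathbb E\frac{(1-L)^2}{1+L}\le\frac{\mathbb E[L\log L]}{c_0}.
$$

Thus $C_2(\beta)\ge c_0(1-\beta)$.

Conversely, let $L=x$ with small probability $\epsilon$, and otherwise let it take the value that makes $\mathbb EL=1$. Up to terms $O(\epsilon^2)$, we have $\mathbb E[L\log L]=\epsilon(x\log x-x+1)$ and $1-\mathbb E\,k_2(L,L')=\epsilon(1-x)^2/(1+x)$. So $C_2(\beta)/(1-\beta)\to c_0$ as $\beta\uparrow1$. Finally, $1-\beta_\Delta\sim\Delta^2/4$. ∎

The contrast with Gaussians is greatest for one observation. Gaussian classes with a common covariance have error at most $Ge^{-\Delta^2/8}$, so $\Delta^2$ of order $\log G$ is enough. By Theorem IV.1, the moments alone guarantee vanishing error only if $\Delta^2/G\to\infty$.

## VII. Discussion and Open Questions

We have found the capacity under three kinds of moment information. In each case a least favorable family is built from independent copies of one scalar variable, and a multiplicative-weights classifier shows that no other family has a smaller rate. The upper bounds of Section V hold class by class, so they apply to all priors.

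Theorem V.1 also applies without moments. For $G$ distributions at pairwise total variation distance at least a fixed $\epsilon\in(0,1)$, it shows together with Theorem III.1(c) that $(1+o(1))\log G/C_1(1-\epsilon)$ observations are sufficient, and in the worst case necessary. Lemma II.2 gives $C_1(1-\epsilon)\sim3\epsilon^2/2$ for small $\epsilon$. This is three times the rate $\epsilon^2/2$ of the union bound.

Our suprema range over all configurations of means and all dimensions, and the least favorable families have dimension at least of order $G$. A particular configuration can be much easier. It would be useful to know how the threshold changes when $d$ is much smaller than $G$.

We have not determined the best error exponent at rates below capacity, or the exact error curve for fixed $N\ge2$. We also do not know whether the convex program defining $C_2$ has a closed-form solution. Finally, we have treated the moments as exact, and it remains open how many training samples are needed to attain the same rates.

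## Appendix: Coordinates for Separated Points

*Proof of Lemma IV.1.* By scaling and translation, assume $a=1$ and $\bar\mu=0$. Then $|\mu_j|\le r$, and $Q=\sum_j\pi_j\mu_j\mu_j^T$ has trace at most $r^2$. Let $V$ be the span of the eigenvectors of $Q$ with eigenvalues above $\gamma^2(1-\gamma)^2$. Its dimension is at most $r^2/(\gamma^2(1-\gamma)^2)$.

Let $v_j$ be the projection of $\mu_j$ onto $V^\perp$, and define

$$
\mathcal E=\{j:|v_j|<1-\gamma\},\qquad z_j(x)=(1-\gamma)\frac{v_j^Tx}{|v_j|^2}\quad(j\notin\mathcal E).
$$

These depend measurably on $\pi$. Clearly $|\nabla z_j|\le1$ and $z_j(\mu_j)=1-\gamma$. The matrix $\sum_j\pi_jv_jv_j^T$ is the restriction of $Q$ to $V^\perp$, so

$$
\sum_{j\notin\mathcal E}\pi_jz_j(x)^2\le(1-\gamma)^{-2}\sum_j\pi_j(v_j^Tx)^2\le\gamma^2|x|^2 .
$$

We bound $|\mathcal E|$ by Rankin's argument [20]. Put $\omega^2=1-(1-\gamma)^2$. Partition the ball of radius $r$ in $V$ into cells of diameter at most $\omega$, using a number of cells bounded in terms of $r$ and $\gamma$. If $j\ne l$ belong to $\mathcal E$ and their means project into the same cell, then $|v_j-v_l|^2\ge2-\omega^2$. Since $|v_j|^2$ and $|v_l|^2$ are below $1-\omega^2$, this gives $v_j^Tv_l\le-\omega^2/2$. If a cell receives $h$ members of $\mathcal E$, then summing over them gives

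$$
0\le\Big|\sum_jv_j\Big|^2\le h-h(h-1)\omega^2/2 .
$$

Hence $h\le1+2/\omega^2$, and $|\mathcal E|$ is bounded in terms of $r$ and $\gamma$. ∎
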